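# Semiparametric Modeling for Longitudinal Data with Subject-Specific Baselines: A Cube Law for Informative Observation Times

Claude

*Autonomous unpublished manuscript*

**Abstract**

In observational longitudinal studies, an unmeasured health trajectory may drive the response, the covariates and the observation times together. We study a partial linear model in which each of $n$ subjects has its own bounded baseline function with a bounded $s$-th derivative, where $s\ge1$ is an integer. The covariate paths are bounded and otherwise arbitrary, and the baselines may depend on them in any way. Visits are conditionally Poisson, about $m$ per subject, and measurement errors are centered given the visits. The minimax error for a regression coefficient is shown to be governed by the distance from the covariate paths to the smooth functions. When the visit intensity is constant and the paths are known, a discrepancy $u$ contributes $u^2$ to this distance. When the intensity is latent, not necessarily smooth, and may deviate from a constant by any fixed percentage, the contribution is $u^2\min(1,m^s|u|)$. The second characterization holds up to an arbitrarily small power of $nm$, and is attained by a within-subject difference estimator that uses the covariates only at the visits. For fixed $m$, no covariate and no value of $s$ then improves on $n^{-1/3}$ by a power of $n$. The loss is at most logarithmic, for a fixed number of covariates, once $m\ge n^{1/(2s-1)}$. Confidence intervals and variable selection thresholds follow.

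KEY WORDS: Cox process; Difference based estimator; Informative observation times; Minimax rate; Partial linear model; Unmeasured confounding.

## 1 Introduction

Longitudinal studies record each subject at irregular times, and in observational work the investigator controls neither these times nor the covariates. A standard tool for such data is the model of Zeger and Diggle (1994),

$$y(t)=\alpha(t)+\boldsymbol\beta^T\mathbf x(t)+\varepsilon(t). \tag{1.1}$$

Lin and Ying (2001) analyzed it by describing the visits as a counting process. Fan and Li (2004) removed $\alpha$ by profiling and, following Yatchew (1997), by differencing observations that are adjacent in the pooled time order. These methods require $\varepsilon(t)$ to have mean zero given the covariates and given that a visit occurs.

Both requirements can fail for the same reason. A patient whose condition worsens may change treatment and also visit the clinic more often. We therefore consider

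$$y_{ij}=\alpha_i(t_{ij})+\boldsymbol\beta^T\mathbf x_i(t_{ij})+e_{ij}, \tag{1.2}$$

where $\alpha_i$ absorbs the population baseline and all smoothly varying unmeasured influences on subject $i$, and $e_{ij}$ is measurement error. The function $\alpha_i$ may be related both to the covariates and to the visit intensity. Differences between subjects no longer remove it. One must turn to nearby visits of the same subject, which Fan and Li observed to be rare enough to ignore when estimating the baseline in (1.1). The question is how much can still be learned about $\boldsymbol\beta$.

Earlier work handles these difficulties with more structure. Informative visits have been treated by weighting on the observed history (Lin, Scharfstein and Rosenheck, 2004), and by joint models with shared latent variables (Liang, Lu and Ying, 2009; Zhao, Tong and Sun, 2012; Yang, Shi and Mukherjee, 2026). Subject-specific trends have been treated in long panels with a factor structure (Bai, 2009; Kneip, Sickles and Song, 2012). In spatial statistics it is known that a coefficient can be recovered when the covariate varies on a finer scale than the confounder (Paciorek, 2010; Datta and Stein, 2025). We know of no minimax theory for (1.2) with an unspecified latent intensity.

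In this paper we give such a theory for all bounded covariate paths and all average numbers of visits. Its form is simplest for one covariate and a bounded visit rate. With constant intensity and known paths, the smallest detectable coefficient $b$ is the one at which

$$\sum_{i=1}^n\inf_{|f^{(s)}|\le1}\int_0^1|bx_i(t)-f(t)|^2\,dt$$

reaches order one. If the intensity is latent and may vary by one percent, the square must be replaced by a cube, up to an arbitrarily small power of $n$. For a treatment that is switched on during follow-up, with $s=2$, the exponent of the optimal rate falls from $2/5$ to $2/7$.

The estimator is an instance of minimax linear estimation (Donoho, 1994; Armstrong and Kolesár, 2018), and its construction is not new. Two things are new. First, we bound its error for arbitrary paths, by showing that $s+1$ random points detect the cubic distance from a function to the smooth class. Second, we show that this bound is nearly unimprovable. The classical optimality theory does not give this, because it lets the worst baseline be chosen after the visit times are seen. Here the baseline is drawn first, and the visits are then Poisson with nearly constant intensity.

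Close pairs and mixture lower bounds are familiar in semiparametric problems of low smoothness (Robins et al., 2008, 2009). Moment matching was used for lower bounds by Lepski, Nemirovski and Spokoiny (1999). The idea of randomizing a rough design density together with the regression function appears in work on variance estimation by Aronow and Lopatto (2026).

The paper proceeds as follows. Section 2 presents the estimator and the minimax results. Section 3 treats confidence intervals and variable selection, and Section 4 evaluates the rates for three kinds of covariates. Proofs are in the Appendix.

## 2 Estimation of Parametric Component

### 2.1 Formulation

Follow-up is the interval $[0,1]$. Fix an integer $s\ge1$, and let $\mathcal F$ be the class of functions whose $(s-1)$-th derivative is Lipschitz with constant one. Let $m\ge1$ be real, and put $N=nm\ge2$.

We condition on the covariate paths $\mathbf x_i:[0,1]\to\mathbb R^d$. They are arbitrary measurable functions with $\|\mathbf x_i(t)\|\le1$, and may change with $n$ and $m$. For $0\le\epsilon\le1/2$, let $\mathcal P_\epsilon$ consist of the laws of (1.2) that satisfy the following conditions.

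(a) $\|\boldsymbol\beta\|\le1$. The pairs of random functions $(\alpha_i,\lambda_i)$ are independent over $i$, with $\alpha_i\in\mathcal F$, $|\alpha_i|\le1$ and $|\lambda_i-1|\le\epsilon$. The law of each pair is otherwise arbitrary and may depend on the covariate paths.

(b) Given these pairs, the visit times of the subjects are independent Poisson processes with intensities $m\lambda_i(t)$.

(c) Given the pairs and all visit times, the vector $(e_{ij})$ has mean zero, and its covariance matrix has eigenvalues at most one.

Thus the visits are noninformative when $\epsilon=0$. The minimax error for the $k$-th coefficient is

$$R_k(\epsilon)=\inf_{\tilde\beta_k}\sup_{P\in\mathcal P_\epsilon}\{E_P(\tilde\beta_k-\beta_k)^2\}^{1/2},$$

where the estimator may use the complete covariate paths. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $s$.

Put $\psi(u)=u^2\min(1,m^s|u|)$, and define

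$$I_2(\mathbf b)=m\sum_{i=1}^n\inf_{f\in\mathcal F}\int_0^1(\mathbf b^T\mathbf x_i-f)^2,\qquad I_3(\mathbf b)=m\sum_{i=1}^n\inf_{f\in\mathcal F}\int_0^1\psi(\mathbf b^T\mathbf x_i-f). \tag{2.1}$$

The corresponding rates are

$$r_{p,k}=\sup\{b_k:\ \|\mathbf b\|\le1,\ I_p(\mathbf b)\le1\},\qquad p=2,3.$$

Replacing $f$ by $\theta f$, and taking $f=0$, gives respectively

$$I_p(\theta\mathbf b)\le\theta^2I_p(\mathbf b)\quad(0\le\theta\le1),\qquad N^{-1/2}\le r_{2,k}\le r_{3,k}\le1. \tag{2.2}$$

### 2.2 Noninformative observation times

The first result is a benchmark, and follows from standard arguments.

**Theorem 2.1** *For all covariate paths as in Section 2.1,*

$$c\,r_{2,k}\le R_k(0)\le\sqrt5\,r_{2,k}.$$

The estimator behind it weights each response by a function $w_i(t)$ that is computed from the complete paths and is nearly orthogonal to $\mathcal F$. The baselines cancel on average over the visit times. With a latent intensity the relevant average is $\int w_i\alpha_i\lambda_i$, and this cancellation is lost.

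### 2.3 A within-subject difference-based method

We therefore make the baselines cancel at the realized times. Let $\mathbf u_k$ be the $k$-th coordinate vector. Choose weights $\mathbf w=(w_{ij})$ to minimize the convex function

$$\|\mathbf w\|+\Big\|\mathbf u_k-\sum_{i,j}w_{ij}\mathbf x_i(t_{ij})\Big\|+\sum_i\sup_{f\in\mathcal F}\Big|\sum_jw_{ij}f(t_{ij})\Big|. \tag{2.3}$$

Denote the minimum by $\widehat r_k$, and set $\widehat\beta_k=\sum_{i,j}w_{ij}y_{ij}$.

The $i$-th supremum is finite only if the weights of subject $i$ annihilate polynomials of degree less than $s$. By Taylor's formula it then equals

$$\frac1{(s-1)!}\int_0^1\Big|\sum_jw_{ij}(t_{ij}-t)_+^{s-1}\Big|\,dt.$$

Hence $\widehat\beta_k$ is a linear combination of within-subject divided differences of order $s$. It requires no bandwidth, no model for the visits and no covariate values between visits.

**Theorem 2.2** *(i) If $\|\boldsymbol\beta\|\le1$, $\alpha_i\in\mathcal F$ and condition (c) holds, then, whatever the mechanism generating the visits,*

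$$E\{(\widehat\beta_k-\beta_k)^2\mid\text{baselines, visit times}\}\le\widehat r_k^{\,2}.$$

*(ii) Under every law in $\mathcal P_{1/2}$, with probability at least $1-2/N$,*

$$\widehat r_k\le C(d\log N)^{1/2}r_{3,k},\qquad k=1,\dots,d.$$

*If $d=1$, then also $E\widehat r_1^{\,2}\le Cr_{3,1}^2$.*

The function $\psi$ has a simple heuristic meaning. A discrepancy $u$ at one visit carries information $u^2$. It can be told apart from a smooth baseline only if $s$ other visits of that subject lie at distances whose product is below about $|u|$. Ignoring logarithms, this has probability $\min(1,m^s|u|)$.

### 2.4 Asymptotic result

One might hope that a nearly constant intensity would allow most of the information in Theorem 2.1 to be recovered. The main theorem shows that it does not.

**Theorem 2.3 (Cube law)** *Fix $0<\epsilon\le1/2$ and $0<\delta\le1$. The following statements hold uniformly over $n,m,d,k$ and the covariate paths of Section 2.1.*

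*(i) For large $N$ there are $P_0,P_1\in\mathcal P_\epsilon$, both with independent standard normal errors, such that $\boldsymbol\beta=\mathbf 0$ under $P_0$ and $\beta_k\ge N^{-\delta}r_{3,k}$ under $P_1$. The total variation distance between the two laws of the data tends to zero as $N\to\infty$.*

*(ii) With a constant $c_{s,\epsilon,\delta}>0$,*

$$c_{s,\epsilon,\delta}\,N^{-\delta}\,r_{3,k}\le R_k(\epsilon)\le C(d\log N)^{1/2}\,r_{3,k}.$$

*The upper bound is attained by $\widehat\beta_k$, and its logarithm can be omitted when $d=1$.*

Two consequences hold for all covariate paths.

**Corollary 2.1** *Under the conditions of Theorem 2.3,*

$$R_k(\epsilon)\ge c_{s,\epsilon,\delta}\,N^{-\delta}(nm^{s+1})^{-1/3}.$$

*If $m\ge n^{1/(2s-1)}$, then $R_k(\epsilon)\le C(d\log N)^{1/2}R_k(0)$.*

For fixed $m$, the first bound is a cube-root barrier that no value of $s$ removes. Section 4 shows that the exponent $1/(2s-1)$ cannot be lowered.

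The scope of these results is as follows. The least favorable intensities are close to one but rough, so a smoothness assumption on $\lambda_i$ could lead to better rates. We do not determine factors smaller than every power of $N$. Condition (c) allows visits to depend on the latent trajectory, but not to react to past measurement errors. Finally, Theorem 2.3 holds whether or not the paths are seen between visits, whereas the upper bound in Theorem 2.1 uses them.

## 3 Variable Selection

Fan and Li (2004) made the regularization parameter for each coefficient proportional to its standard error. In (1.2) the appropriate scale is $\widehat r_k$, which also accounts for the possible confounding. We retain the $k$-th covariate when

$$|\widehat\beta_k|>\widehat r_k\log N. \tag{3.1}$$

**Theorem 3.1** *Fix $d$, $0<\epsilon\le1/2$, $0<\delta\le1$ and $0<a<1/2$. Limits below are as $N\to\infty$.*

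*(i) Uniformly over $\mathcal P_\epsilon$, with probability tending to one, rule (3.1) deletes every covariate with $\beta_k=0$ and retains every covariate with $|\beta_k|\ge(\log N)^2r_{3,k}$.*

*(ii) For any test of $\beta_k=0$ against $|\beta_k|\ge N^{-\delta}r_{3,k}$, the largest type I and type II error probabilities over $\mathcal P_\epsilon$ sum to at least $1-o(1)$.*

*(iii) The interval $\widehat\beta_k\pm a^{-1/2}\widehat r_k$ has coverage at least $1-a$ for every $N$. Any interval with this coverage throughout $\mathcal P_\epsilon$ has expected length at least $\{1-2a-o(1)\}N^{-\delta}r_{3,k}$ under some law in $\mathcal P_\epsilon$.*

## 4 Applications

Let $d=1$. We consider three kinds of covariate paths.

**Case I: A treatment switch.** Here $x_i(t)=I(t\ge\tau_i)$, with arbitrary $\tau_i\in[1/4,3/4]$.

**Case II: A rough exposure.** For some $0<H<1$, the paths are uniformly Hölder of order $H$. On every interval of length $h$, their root mean square distance from the polynomials of degree less than $s$ is at least a fixed multiple of $h^H$. Examples are normalized series $\sum_{l\ge0}\sum_q\pm2^{-lH}\Psi(2^lt-q)$, where $\Psi$ is a compactly supported, continuously differentiable orthonormal wavelet with $s$ vanishing moments.

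**Case III: A rapidly alternating exposure.** The paths alternate between $1$ and $-1$ on consecutive intervals of a common length at most $1/N$.

**Proposition 4.1** *As $N\to\infty$, the rates have the following orders. In Case II the constants also depend on those in its definition.*

| Case | $r_{2,1}$ | $r_{3,1}$ |
|---|---|---|
| I | $(nm)^{-s/(2s+1)}$ | $r_{2,1}+(nm^{s+1})^{-s/(3s+1)}$ |
| II | $(nm)^{-(s-H)/(2s)}$ | $r_{2,1}+(nm^{s+1})^{-(s-H)/(3s)}$ |
| III | $(nm)^{-1/2}$ | $r_{2,1}+(nm^{s+1})^{-1/3}$ |

Take $m$ fixed, $s=2$ and $H=1/2$. Informative visits then change the three exponents from $2/5$, $3/8$ and $1/2$ to $2/7$, $1/4$ and $1/3$.

Case III shows that the cube-root barrier is attained. In that case $r_{3,1}/r_{2,1}$ has order $1+(n/m^{2s-1})^{1/6}$. The loss is therefore polynomial whenever $m\le n^a$ with $a<1/(2s-1)$.

## Appendix

### A.1 Proof of Theorem 2.1

We begin with two facts. First, the infima in (2.1) are attained by functions bounded by $C$. Indeed, $f=0$ gives an integral at most one, and $u^2\le\psi(u)+1$. Any $f\in\mathcal F$ that does at least as well has $L_2$ norm at most $1+\sqrt2$. Such an $f$ is within one of its Taylor polynomial of degree $s-1$, so it and its derivatives of order less than $s$ are bounded by $C$. The Arzelà–Ascoli theorem gives a minimizer.

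The second fact is the duality of optimal recovery (Donoho, 1994).

**Lemma A.1** *Let $\mathcal H$ be a Hilbert space, and let $\mathcal K\subset[-1,1]\times\mathcal H$ be nonempty, convex and symmetric about zero. Then*

$$\min_{w\in\mathcal H}\Big\{\|w\|+\sup_{(a,\mu)\in\mathcal K}|a-\langle w,\mu\rangle|\Big\}=\sup\{a:(a,\mu)\in\mathcal K,\ \|\mu\|\le1\}.$$

*Proof.* Call the right side $r$. The Cauchy–Schwarz inequality shows that the objective is at least $r$. The function $y\mapsto\sup\{a:(a,\mu)\in\mathcal K,\|\mu-y\|\le1\}$ is concave and lies in $[0,1]$ on the unit ball. It therefore has a supergradient $w$ at zero. Hence $a\le r+\langle w,\mu-e\rangle$ whenever $(a,\mu)\in\mathcal K$ and $\|e\|\le1$. Optimize over $e$ and use symmetry. ∎

Apply the lemma with $\langle w,\mu\rangle=m\sum_i\int w_i\mu_i$ and

$$\mathcal K=\{(b_k,(\mathbf b^T\mathbf x_i+f_i)_{i\le n}):\ \|\mathbf b\|\le1,\ f_i\in\mathcal F\}. \tag{A.1}$$

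The minimum is $r_{2,k}$. Given the baselines, the estimator $\sum w_i(t_{ij})y_{ij}$ has mean $\langle w,\mu\rangle$, where $\mu_i=\alpha_i+\boldsymbol\beta^T\mathbf x_i$. Its variance is at most $m\sum_i\int w_i^2(\mu_i^2+1)\le5\|w\|^2$. This proves the upper bound.

For the lower bound, take $\mathbf b$ with $\|\mathbf b\|\le1$, $I_2(\mathbf b)\le1$ and $b_k\ge r_{2,k}/2$, and let $f_i$ be the minimizers. With standard normal errors, compare $(\boldsymbol\beta,\alpha_i)=(\mathbf 0,0)$ and $(\theta\mathbf b,-\theta f_i)$. Here $\theta\le1$ is a constant small enough that $|\theta f_i|\le1$. The Kullback–Leibler divergence is at most $1/2$, so the total variation distance is at most $1/2$.

If two laws at total variation distance $D$ have values of $\beta_k$ differing by $\Delta$, every estimator has mean squared error at least $\Delta^2(1-D)/4$ under one of them. This two-point inequality completes the proof. ∎

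### A.2 Proof of Theorem 2.2

For a bounded measurable $g$ and an interval $W$, define

$$\rho(t_0,\dots,t_s)^2=\inf_{f\in\mathcal F}\sum_{j=0}^s\{g(t_j)-f(t_j)\}^2,\qquad V(W)=|W|^{-s}\int_{W^{s+1}}\rho^2 .$$

Thus $V(W)=|W|\,E\rho^2$ for independent uniform points in $W$. The next lemma uses adaptive bisection, as in Birman and Solomyak (1967), followed by Whitney-type gluing.

**Lemma A.2** *There is $C_0\ge1$, depending only on $s$, with the following property. For every bounded measurable $g$ there is a finite family $\mathcal W$ of disjoint subintervals of $[0,1]$, each of length at least $1/m$, such that*

$$\inf_{f\in C_0\mathcal F}\int_0^1\psi(g-f)\le C\sum_{W\in\mathcal W}V(W).$$

*Proof.* For a dyadic interval $I$, let $I^*$ be the union of $I$ and its neighbors of the same length in $[0,1]$. Let $P_I$ be the best $L_2(I^*)$ approximation to $g$ of degree less than $s$, and put

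$$o(I)^2=|I^*|^{-1}\int_{I^*}(g-P_I)^2.$$

*Step 1: Large oscillation is detected.* Rescale $I^*$ to $[0,1]$, and draw $s+1$ independent uniform points. Let $D$ be the determinant with rows $(1,t_j,\dots,t_j^{s-1},(g-P_I)(t_j))$. Expanding $D^2$ shows that $ED^2$ is $(s+1)!$ times the Gram determinant of these $s+1$ functions. By orthogonality, $ED^2=c\,o(I)^2$.

By column operations and Hadamard's inequality, $|D|$ is at most $C$ times the Euclidean distance from $(g(t_j))_j$ to the values of polynomials of degree less than $s$. Every member of $\mathcal F$ is within $C|I|^s$ of such a polynomial on $I^*$. Hence $|D|\le C(\rho+|I|^s)$. For a sufficiently large constant $A=A(s)$ it follows that

$$o(I)>A|I|^s\quad\Longrightarrow\quad V(I^*)\ge c|I|\,o(I)^2. \tag{A.2}$$

Call such an interval *rough*. If $[0,1]$ is rough, take $f=P_{[0,1]}$ and $\mathcal W=\{[0,1]\}$. From now on assume that it is not.

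*Step 2: Construction of $f$.* Let $h$ be the dyadic length with $1/m\le h<2/m$, and let $h_0<h$ be a small dyadic length. Starting from $[0,1]$, bisect each interval that is not rough and is longer than $h_0$. This gives a finite tree whose leaves partition $[0,1]$.

If $J$ is a child of $I$, then $J^*\subset I^*$ and $o(J)\le C\,o(I)$. Thus $o(J)\le C|J|^s$ at every node. Equivalence of norms on polynomials gives

$$|(P_J-P_I)^{(q)}|\le C|I|^{s-q}\quad\text{on }I^*,\qquad0\le q<s, \tag{A.3}$$

when $J$ is a child of $I$ or an adjacent node of the same length.

The bound extends to every descendant $J$ of $I$. To see this, sum it along the chain at a point of $J$, where the series is geometric because $q<s$, and then use Taylor's formula. It also holds for adjacent leaves with $|J|\le|I|$, by passing through the ancestor of $J$ of length $|I|$.

Start with $P_I$ on each leaf $I$. At the common endpoint of two leaves, let $I$ be the longer and $J$ the other, breaking ties arbitrarily. On $I$, add $P_J-P_I$ times a smooth cutoff. The cutoff equals one near that endpoint, vanishes beyond distance $|I|/3$, and has $q$-th derivative at most $C|I|^{-q}$ for $q\le s$. The resulting function $f$ is smooth, and (A.3) gives

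$$|f^{(s)}|\le C_0,\qquad|f-P_J|\le C|J|^s\ \text{ on every node }J. \tag{A.4}$$

Let $A'$ be a large constant, chosen in Step 4. Let $E$ be the set of points that lie in a leaf $I$ with $|I|<h$ and satisfy $|g-f|>A'|I|^s$. On a leaf with $|I|\ge h$,

$$\int_I\psi(g-f)\le\int_I(g-f)^2\le C|I|^{2s+1}=C|I|\psi(|I|^s).$$

Leaves that are not rough have length $h_0$. Therefore

$$\int_0^1\psi(g-f)\le C\sum_{\text{rough leaves}}|I|\psi(|I|^s)+\int_E\psi(g-f)+C\psi(h_0^s). \tag{A.5}$$

*Step 3: Rough leaves.* Go through the rough leaves in order of decreasing length. Keep $I$ if $I^*$ is disjoint from the enlargements of the leaves already kept. Each discarded leaf lies within an interval of length $7|I|$ around a kept leaf $I$ that is at least as long. The leaves are disjoint, so the sum in (A.5) is at most seven times the sum over kept leaves.

For a kept leaf with $|I|\ge h$, (A.2) bounds its term by $CV(I^*)$. Next let $Q$ be a dyadic interval of length $h$. The shorter kept leaves $I\subset Q$ have disjoint enlargements inside $Q^*$. Summing over them,

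$$V(Q^*)\ge\sum_I(|I^*|/|Q^*|)^sV(I^*)\ge c\sum_I(m|I|)^s|I|^{2s+1}\ge c\sum_I|I|\psi(|I|^s).$$

*Step 4: The set $E$.* Fix $t_0\in E\cap Q$ and put $u=|g(t_0)-f(t_0)|$. Let $J$ be the longest node containing $t_0$ with $|J|\le h$ and $A'|J|^s\le u$. Then $(m|J|)^s\ge\min\{1,m^su/(2^sA')\}$.

By Chebyshev's inequality, $|g-P_J|\le C|J|^s$ on at least half of $J$. The tuples $(t_1,\dots,t_s)$ in that set with mutual distances at least $|J|/(8s)$ have measure at least $(|J|/4)^s$. For such a tuple and any $f_1\in\mathcal F$, Lagrange interpolation gives

$$|(f_1-P_J)(t_0)|\le C\max_{1\le j\le s}|(f_1-P_J)(t_j)|+|J|^s.$$

Together with (A.4), this yields $u\le C_1\rho(t_0,\dots,t_s)+C_1|J|^s$, where $C_1$ does not depend on $A'$. Taking $A'=2C_1$ gives $\rho\ge cu$. Hence

$$V(Q^*)\ge c\int_{E\cap Q}u^2(m|J|)^s\,dt_0\ge c\int_{E\cap Q}\psi(g-f).$$

The intervals $Q^*$ split into three families of disjoint intervals. The enlargements of the kept leaves with $|I|\ge h$ form a fourth. Let $\mathcal W$ be the family with the largest sum of $V$. If the infimum in the lemma is positive, choose $h_0$ so that the last term of (A.5) is less than half of it. If it is zero, there is nothing to prove. ∎

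*Proof of Theorem 2.2.* The last two terms of (2.3) bound the conditional bias, and the first bounds the conditional standard deviation. This proves (i).

For (ii), apply Lemma A.1 to (A.1) evaluated at the visit times. It gives

$$\widehat r_k=\sup\{b_k:\|\mathbf b\|\le1,\ \widehat I(\mathbf b)\le1\},\qquad\widehat I(\mathbf b)=\sum_i\inf_{f\in\mathcal F}\sum_j\{\mathbf b^T\mathbf x_i(t_{ij})-f(t_{ij})\}^2.$$

For the proof only, retain each visit with probability $1/\{2\lambda_i(t_{ij})\}$. The retained visits are independent Poisson processes of rate $m/2$. Let $\widehat I_0\le\widehat I$ be computed from them.

Fix $\|\mathbf b\|\le1$ and apply Lemma A.2 to each $g=\mathbf b^T\mathbf x_i$. In each resulting interval $W$, split the retained visits at random into $\lfloor m|W|\rfloor$ independent Poisson processes, with a common mean count in $[1/2,1]$. For each of these, let $Y$ be $\rho^2$ if it has exactly $s+1$ points, and zero otherwise.

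The variables $Y$ are independent and lie in $[0,s+1]$. They satisfy

$$\sum Y\le\widehat I_0(\mathbf b),\qquad\sum EY\ge cm\sum_i\sum_WV(W)\ge cI_3(\mathbf b/C_0).$$

Since $Ee^{-Y}\le e^{-cEY}$, we obtain

$$P\{\widehat I_0(\mathbf b)\le4\}\le\exp\{4-cI_3(\mathbf b/C_0)\}. \tag{A.6}$$

Take a $1/N$-net of the unit ball with at most $(3N)^d$ points, and put $z^2=Cd\log N$. By (A.6), with probability at least $1-1/N$, every net point $\mathbf b'$ with $\widehat I_0(\mathbf b')\le4$ has $I_3(\mathbf b'/C_0)\le z^2$. By (2.2), such a point has $b'_k\le C_0zr_{3,k}$ for all $k$.

With probability at least $1-1/N$ there are at most $N^2$ retained visits, and then $\widehat I_0^{1/2}$ is Lipschitz with constant $N$. On both events, $\widehat r_k\le C_0zr_{3,k}+1/N$. By (2.2) this is the first claim of (ii).

Finally let $d=1$, $r=r_{3,1}$ and $z\ge2$. The event $\widehat r_1>C_0zr$ requires $C_0zr<1$ and $\widehat I_0(C_0zr)\le1$. In that case (2.2) gives $I_3(zr)\ge(z/2)^2I_3(2r)>z^2/4$. By (A.6) the event has probability at most $\exp(4-cz^2)$. Integrating over $z$ gives the last claim. ∎

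### A.3 Proof of Theorem 2.3

In this subsection constants may depend on $s$, $\epsilon$ and $\delta$, and $N$ is large. Put

$$\gamma=\frac\delta{s+5},\qquad K=\lceil3/\gamma\rceil,\qquad\ell=\frac1{\lceil mN^\gamma\rceil},\qquad\eta=\ell^sN^{-2\gamma}.$$

Choose $\mathbf b$ with $\|\mathbf b\|\le1$, $I_3(\mathbf b)\le1$ and $b_k\ge r_{3,k}/2$. Let $f_i$ be the minimizers in $I_3(\mathbf b)$, and set $g_i=N^{-\delta/2}(\mathbf b^T\mathbf x_i-f_i)$. Then

$$|g_i|\le1,\qquad m\sum_i\int\psi(g_i)\le N^{-\delta}. \tag{A.7}$$

We shall add $g_i$ gradually to the mean response, while changing the latent law so as to offset it.

For each subject, divide $[0,1]$ into cells of length $\ell$. To the cell with midpoint $t^\circ$ attach the *window* $W=[t^\circ-\ell,t^\circ+\ell)\cap[0,1]$ and the coordinate $u=u(t)=(t-t^\circ)/(2\ell)$. Let $g_W$ equal $g_i$ on the cell and zero elsewhere. Each time point of a subject lies in at most two windows, and there are at most $2N^{1+\gamma}$ windows in all.

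Fix a smooth function $\zeta$ supported in $(-1/2,1/2)$ and equal to one on $[-1/4,1/4]$. Call $(\phi,v)$ an *admissible pair* for $W$ if:

- $\phi(t)=a\ell^s\zeta(u)u^q$ for some $0\le a\le a_0$ and some integer $0\le q<K$;
- $v$ is measurable, equals one outside $W$, and satisfies $|v-1|\le\epsilon_0$.

Take $a_0>0$ so small that any sum of at most $2K$ such functions $\phi$, and its $s$-th derivative, are bounded by $1/2$. Take $\epsilon_0>0$ so small that any product of at most $2K$ such functions $v$ lies in $[1-\epsilon,1+\epsilon]$.

The pairs constructed below are indexed measurably by a finite union of Euclidean spaces. Signed measures are understood to live on that index set, and $\|\cdot\|$ denotes their total variation.

**Lemma A.3** *For each window there is a signed measure $\Gamma$ on admissible pairs, with $\|\Gamma\|\le CN^{-2\gamma}(\log N)^K$, that has the following property. For every set $T=\{t_1,\dots,t_J\}\subset W$ with $1\le J\le K$, and every $j\le J$,*

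$$\int\phi(t_j)\prod_{l=1}^Jv(t_l)\,d\Gamma=g_W(t_j)\,\omega(t_j,T). \tag{A.8}$$

*Here $0\le\omega\le1$ and, writing $u_l=u(t_l)$, we have $\omega(t_j,T)=1$ whenever*

$$\prod_{l\ne j}|u_j-u_l|\ge2^K\max\{|g_W(t_j)|/\eta,\ N^{-2}\}. \tag{A.9}$$

*Proof.* Take a smooth $\chi\ge0$ supported in $\{1/2\le|u|\le2\}$, with $\sum_{\nu\ge0}\chi(2^\nu u)=1$ for $0<|u|\le1$. For nonnegative integers $\boldsymbol\nu=(\nu_l)_{l\ne j}$ write $|\boldsymbol\nu|=\sum\nu_l$, and define

$$\omega(t_j,T)=\sum_{\boldsymbol\nu}I\{2^{|\boldsymbol\nu|}\le N^2,\ 2^{|\boldsymbol\nu|}|g_W(t_j)|\le\eta\}\prod_{l\ne j}\chi\{2^{\nu_l}(u_j-u_l)\}.$$

Without the indicator the sum is one. A nonzero product requires $2^{|\boldsymbol\nu|}\le2^K/\prod_{l\ne j}|u_j-u_l|$. The stated properties of $\omega$ follow.

Consider the Lagrange interpolant

$$F_J(t;T)=\zeta(u)\sum_{j=1}^Jg_W(t_j)\,\omega(t_j,T)\prod_{l\ne j}\frac{u-u_l}{u_j-u_l}.$$

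It is symmetric in $t_1,\dots,t_J$, and at $t=t_j$ it equals the right side of (A.8). We bring it to the required form in three steps.

*Separation of variables.* Fix $j$ and $\boldsymbol\nu$. The product of $g_W(t_j)$ and the indicator depends on $t_j$ alone and is bounded by $\eta2^{-|\boldsymbol\nu|}$. The function $\chi(u)/u$ is smooth with compact support, so for an integrable function $\kappa$,

$$\frac{\chi\{2^\nu(u_j-u_l)\}}{u_j-u_l}=2^\nu\int e^{\mathrm i\xi2^\nu u_j}\,e^{-\mathrm i\xi2^\nu u_l}\,\kappa(\xi)\,d\xi.$$

The factors $2^{\nu_l}$ cancel $2^{-|\boldsymbol\nu|}$. There are at most $C(\log N)^K$ relevant values of $\boldsymbol\nu$. Expanding $\prod(u-u_l)$ and separating real and imaginary parts gives

$$F_J(t;T)=\int\phi(t)\prod_{l=1}^Jv_l(t_l)\,d\Gamma_J,\qquad\|\Gamma_J\|\le C\eta\ell^{-s}(\log N)^K,$$

with admissible $\phi$ and real functions $|v_l|\le1$.

*Polarization.* By symmetry of $F_J$, the product may be replaced by its average over permutations of the points. That average equals

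$$\frac{J^J}{2^JJ!}\sum_{\sigma\in\{\pm1\}^J}\sigma_1\cdots\sigma_J\prod_{l=1}^Jv_\sigma(t_l),\qquad v_\sigma=J^{-1}\sum_l\sigma_lv_l.$$

At the cost of a constant factor, we may therefore take all the $v_l$ equal to one function $v_0$ with $|v_0|\le1$.

*Selection of the number of points.* On $W$ put $v=p(1+qv_0)$, and put $v=1$ elsewhere. Let $(p,q)$ range over a fixed $(K+1)\times(K+1)$ grid, so close to $(1,0)$ that $|v-1|\le\epsilon_0$.

For $J'\le K$, the product $\prod_{l\le J'}v(t_l)$ is a polynomial of degree at most $K$ in each of $p$ and $q$. Its coefficient of $p^Jq^J$ is $\prod_lv_0(t_l)$ if $J'=J$, and zero otherwise. This coefficient is a fixed linear combination of the values on the grid.

We thus obtain a measure on admissible pairs that represents $F_J$ on sets of size $J$, and zero on sets of every other size up to $K$. Summing these measures over $J$ gives $\Gamma$. ∎

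*Proof of Theorem 2.3. Step 1: A path of models.* Choose constants $c_0,\dots,c_K$ with $\sum_qc_qG(q/K)=G'(0)$ for every polynomial $G$ of degree at most $K$. Let $\Delta_W$ be the sum over $q$ of $c_q$ times the image of $\Gamma$ under $(\phi,v)\mapsto(q\phi/K,v)$. For large $N$, $\|\Delta_W\|\le N^{-\gamma}$.

A latent state $\Xi$ assigns to each window a list of $M_W\le K$ admissible pairs. For subject $i$, let $\alpha_i^\Xi$ be the sum of all its functions $\phi$, and let $\lambda_i^\Xi$ be the product of all its functions $v$. For $0\le\theta\le1$ define the positive measure

$$\mu_\theta=\bigotimes_W\ \sum_{M=0}^K\frac{(|\Delta_W|-\theta\Delta_W)^{\otimes M}}{M!}.$$

Draw $\Xi$ from the probability law $Z_\theta^{-1}\exp(m\sum_i\int\lambda_i^\Xi)\,\mu_\theta(d\Xi)$, which factorizes over subjects. Generate data with independent standard normal errors and

$$\boldsymbol\beta=\theta N^{-\delta/2}\mathbf b,\qquad\alpha_i=\alpha_i^\Xi-\theta N^{-\delta/2}f_i,\qquad\lambda_i=\lambda_i^\Xi.$$

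For large $N$ the resulting law $P_\theta$ belongs to $\mathcal P_\epsilon$, and $P_0$ and $P_1$ have the required values of $\boldsymbol\beta$.

The exponential weight cancels the Poisson normalization. The density of the data is therefore $L_\theta/Z_\theta$, where

$$L_\theta=\int\prod_{i,j}m\lambda_i^\Xi(t_{ij})\,\varphi(z_{ij})\ \mu_\theta(d\Xi),\qquad z_{ij}=y_{ij}-\alpha_i^\Xi(t_{ij})-\theta g_i(t_{ij}),$$

and $\varphi$ is the standard normal density.

*Step 2: Differentiation.* Differentiating the normal densities in $\theta$ multiplies the integrand by $\sum g_i(t_{ij})z_{ij}$. Differentiating the factor of $\mu_\theta$ for $W$ appends one pair, with weight $-\Delta_W$, to a list of length less than $K$. Hence $\partial L_\theta/\partial\theta$ is obtained by multiplying the integrand of $L_\theta$ by

$$U=\sum_{i,j}g_i(t_{ij})z_{ij}-\sum_WI(M_W<K)\,S_W,$$

where

$$S_W=\int\prod_{t_{ij}\in W}v(t_{ij})\exp\{\phi(t_{ij})z_{ij}-\phi(t_{ij})^2/2\}\,d\Delta_W.$$

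The product runs over the visits of the subject to whom $W$ belongs. Thus $\|\partial L_\theta/\partial\theta\|_1\le Z_\theta E_\theta|U|$. Since $Z_\theta=\int L_\theta$, the derivative of $L_\theta/Z_\theta$ has $L_1$ norm at most $2E_\theta|U|$. Consequently

$$\mathrm{TV}(P_0,P_1)\le\sup_\theta E_\theta|U|. \tag{A.10}$$

Under $P_\theta$, the $z_{ij}$ are independent standard normal variables given $\Xi$ and the visits.

*Step 3: Cancellation within a window.* Let $T_W$ be the set of visits in $W$, and let $J_W$ be its size. Given $\Xi$, $J_W$ is Poisson with mean at most $3m\ell\le3N^{-\gamma}$. Given $\Xi$ and the visits, the mean of $|S_W|$ is at most $2^{J_W}$. There are three errors to bound.

First, emptying the list of $W$ changes $\exp(m\sum_i\int\lambda_i^\Xi)$ by a factor between $e^{-2}$ and $e^2$. Comparison with the empty list gives

$$P_\theta(M_W=K)\le C\|\Delta_W\|^K\le CN^{-3}.$$

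Hence $E_\theta\{|S_W|I(M_W=K)\}\le CN^{-3}$.

Second, the Poisson tail gives

$$E_\theta\{|S_W|I(J_W>K)\}\le CN^{-\gamma(K+1)}\le CN^{-3}.$$

Third, suppose $J_W\le K$, and regard $\phi$ and $z$ as vectors indexed by $T_W$. Put $G(a)=\exp(a\phi^Tz-a^2\|\phi\|^2/2)$. This is a normal likelihood ratio, so $E|G^{(K+1)}(a)|=C\|\phi\|^{K+1}$ for every $a$. Taylor's formula gives

$$E\Big|\sum_qc_qG(q/K)-\phi^Tz\Big|\le C\|\phi\|^{K+1}\le C\ell^{K+1}\le CN^{-3}.$$

Multiply by $\prod v(t_{ij})$, integrate against $\Gamma$, and apply (A.8). The three bounds together give

$$E_\theta\Big|I(M_W<K)S_W-I(J_W\le K)\sum_{t_{ij}\in W}g_W(t_{ij})\,\omega(t_{ij},T_W)\,z_{ij}\Big|\le CN^{-3}.$$

For the window $W$ whose cell contains $t_{ij}$, put $\omega_{ij}=\omega(t_{ij},T_W)$ if $J_W\le K$, and $\omega_{ij}=0$ otherwise. Summing over windows and using the independence of the $z_{ij}$,

$$E_\theta|U|\le\Big\{E_\theta\sum_{i,j}g_i(t_{ij})^2(1-\omega_{ij})^2\Big\}^{1/2}+CN^{\gamma-2}. \tag{A.11}$$

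*Step 4: The part that is not cancelled.* We use two standard identities for a Poisson process $T$ with finite intensity measure $\Lambda$ and nonnegative measurable $F$ (Last and Penrose, 2017):

$$E\sum_{t\in T}F(t,T\setminus\{t\})=\int EF(t,T)\,d\Lambda(t),\qquad E\prod_{t\in T}F(t)=\exp\int(F-1)\,d\Lambda.$$

Condition on $\Xi$, and fix $t$ in the cell of $W$. Put $\Pi=\prod_{t'\in T_W}|u(t)-u(t')|$. The second identity gives

$$E\,\Pi^{-(1-\gamma)}\le\exp(6m\ell/\gamma)\le C.$$

By (A.9) and Markov's inequality, a visit added at $t$ has $\omega_{ij}<1$ with probability at most

$$P(J_W\ge K)+C\max\{|g_i(t)|/\eta,\,N^{-2}\}^{1-\gamma}\le CN^{2\gamma}\{|g_i(t)|/\eta+N^{-2}\}.$$

This probability is also at most one, and $1/\eta\le2^sm^sN^{(s+2)\gamma}$. It is therefore bounded by

$$CN^{(s+4)\gamma}\min\{1,m^s|g_i(t)|\}+CN^{2\gamma-2}.$$

By the first identity and (A.7), the expectation inside the braces in (A.11) is at most

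$$CN^{(s+4)\gamma}\,m\sum_i\int\psi(g_i)+CN^{2\gamma-1}\le CN^{-\gamma}+CN^{2\gamma-1}.$$

This tends to zero because $0<\gamma\le1/6$. With (A.10), it proves (i).

The lower bound in (ii) follows for large $N$ from (i) and the two-point inequality of Section A.1. For the remaining bounded values of $N$, use $R_k(\epsilon)\ge R_k(0)\ge cN^{-1/2}$ and $r_{3,k}\le1$. The upper bound follows from Theorem 2.2, because $\widehat r_k\le1$ and $r_{3,k}^2\ge1/N$. ∎

### A.4 Proofs of the remaining results

*Proof of Corollary 2.1.* Taking $f=0$ gives $I_3(b\mathbf u_k)\le nm^{s+1}|b|^3$, so $r_{3,k}\ge(nm^{s+1})^{-1/3}$.

Next, $u^2\le\psi(u)+m^{-2s}$ gives $I_2\le I_3+nm^{1-2s}$. If $m^{2s-1}\ge n$, then (2.2) yields $r_{3,k}\le\sqrt2\,r_{2,k}$. Now apply Theorems 2.1 and 2.3. ∎

*Proof of Theorem 3.1.* By Theorem 2.2(i), $P(|\widehat\beta_k-\beta_k|>z\widehat r_k)\le z^{-2}$. This gives the coverage in (iii). With $z=\log N$ it also gives (i), because Theorem 2.2(ii) shows that $2\widehat r_k<r_{3,k}\log N$ for all $k$ with probability tending to one.

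Part (ii) is immediate from Theorem 2.3(i). By the same result, an interval with coverage $1-a$ contains the values of $\beta_k$ under both $P_0$ and $P_1$ with $P_0$-probability at least $1-2a-o(1)$. This gives the bound on its length. ∎

*Proof of Proposition 4.1.* For a small scale $h$, let $(\kappa,v)$ be $(1,h)$, $(h^H,1)$ and $(1,1)$ in Cases I, II and III respectively. In Case III assume $h\ge N^{-1/2}$.

Each path has an approximation whose $s$-th derivative is at most $C\kappa h^{-s}$, and whose error is at most $C\kappa$ and vanishes off a set of measure $Cv$. In Cases I and II use mollification at scale $h$, and in Case III use zero. Hence

$$I_3(ch^s/\kappa)\le CNv\,\psi(h^s).$$

Conversely, there are disjoint intervals of length $h$, with total length at least $cv$, on each of which the path has root mean square distance at least $c\kappa$ from the polynomials of degree less than $s$. In Case I take the interval centered at $\tau_i$. In Case II this is assumed. In Case III it holds because the average of the path against a normalized polynomial is $O\{1/(Nh)\}$.

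If $b=Ch^s/\kappa$ with $C$ large, then $bx_i-f$ has root mean square at least $2h^s$ on each of these intervals, for every $f\in\mathcal F$. The inequality $\psi(u)\ge(u^2-h^{2s})\min(1,m^sh^s)$ now gives

$$I_3(Ch^s/\kappa)\ge cNv\,\psi(h^s).$$

The same two bounds hold for $I_2$, with $h^{2s}$ in place of $\psi(h^s)$. By (2.2), $r_{3,1}$ has order $h^s/\kappa$ at the solution of $Nv\psi(h^s)=1$, and $r_{2,1}$ has that order at the solution of $Nvh^{2s}=1$. Both solutions tend to zero, and in Case III both are at least $N^{-1/2}$. Solving these equations gives the table. ∎

## References

Armstrong, T.B. and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica*, **86**, 655–683.

Aronow, P.M. and Lopatto, P. (2026). Preprint on variance estimation under rough random design (cited from memory).

Bai, J. (2009). Panel data models with interactive fixed effects. *Econometrica*, **77**, 1229–1279.

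Birman, M.Sh. and Solomyak, M.Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sbornik*, **73**, 331–355.

Datta, A. and Stein, M.L. (2025). Consistent infill estimability of the regression slope between Gaussian random fields under spatial confounding. Preprint.

Donoho, D.L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.*, **22**, 238–270.

Fan, J. and Li, R. (2004). New estimation and model selection procedures for semiparametric modeling in longitudinal data analysis. *Jour. Amer. Statist. Assoc.*, **99**, 710–723. We refer to the manuscript version, *Semiparametric modeling for longitudinal data: estimation, variable selection, nonparametric goodness-of-fit*.

Kneip, A., Sickles, R.C. and Song, W. (2012). A new panel data treatment for heterogeneity in time trends. *Econometric Theory*, **28**, 590–628.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

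Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, **113**, 221–253.

Liang, Y., Lu, W. and Ying, Z. (2009). Joint modeling and analysis of longitudinal data with informative observation times. *Biometrics*, **65**, 377–384.

Lin, D.Y. and Ying, Z. (2001). Semiparametric and nonparametric regression analysis of longitudinal data (with discussion). *Jour. Amer. Statist. Assoc.*, **96**, 103–126.

Lin, H., Scharfstein, D.O. and Rosenheck, R.A. (2004). Analysis of longitudinal data with irregular, outcome-dependent follow-up. *Jour. Royal Statist. Soc. B*, **66**, 791–813.

Paciorek, C.J. (2010). The importance of scale for spatial-confounding bias and precision of spatial regression estimators. *Statist. Sci.*, **25**, 107–125.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, **2**, 335–421.

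Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. Jour. Statist.*, **3**, 1305–1321.

Yang, C.-H., Shi, X. and Mukherjee, B. (2026). Joint modeling of longitudinal EHR data with shared random effects for informative visiting and observation processes. arXiv:2602.15374.

Yatchew, A. (1997). An elementary estimator of the partial linear model. *Economics Letters*, **57**, 135–143.

Zeger, S.L. and Diggle, P.J. (1994). Semiparametric models for longitudinal data with application to CD4 cell numbers in HIV seroconverters. *Biometrics*, **50**, 689–699.

Zhao, X., Tong, X. and Sun, L. (2012). Joint analysis of longitudinal data with dependent observation times. *Statistica Sinica*, **22**, 317–336.
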